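# Randomized Gradient Descents with Four Tailored Directions: Minimal Pools for Ground States of Non-Degenerate Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many fixed directions a randomized gradient descent needs in order to minimize $U\mapsto\operatorname{tr}(AU\rho U^*)$ over the unitary group $\mathrm U(d)$. Let $A$ have simple spectrum and let the state $\rho$ have rank $r$. We construct a pool of $\min\{(r+1)^2,d(d-1)\}$ directions, depending on $A$ and on the spectrum of $\rho$, for which the state converges almost surely to the global minimum from every non-critical starting point. This number is optimal if the non-zero eigenvalues of $\rho$ are distinct. For pure states, exactly *four* directions are thus needed in every dimension $d\geq3$. The worst-case local error of these pools decays like $1/t$, which is optimal for any pool smaller than the dimension of the orbit of $\rho$. If one pool has to work for almost every $A$, the minimal size for pure states and $d\geq3$ is exactly $2d-1$. Finally, for pure states of many qubits, attracting artificial critical points always exist if a non-scalar $A$ and the pool involve only subexponentially many Pauli strings.

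## 1 Introduction

Eigenvalue problems have been treated as gradient systems on matrix orbits at least since the double-bracket flow of Brockett (1991), see Helmke and Moore (1994). In quantum computing, this viewpoint describes adaptive algorithms such as ADAPT-VQE (Grimsley et al. 2019), which grow a circuit from a fixed *pool* of generators. Wiersema and Killoran (2023) projected the Riemannian gradient onto the span of such a pool. They observed numerically that the descent can stall where the projected gradient vanishes but the full gradient does not. Majland et al. (2024) report similar behavior for ADAPT-VQE.

Magann et al. (2023) proposed random directions as a remedy. Malvetti, Arenz, Dirr and Schulte-Herbrüggen (2024) analyzed the almost sure convergence of this method from every non-critical starting point. For finitely many directions, they assume that the directions span the tangent space even after one is removed. On $\mathrm{SU}(d)$ this takes at least $d^2$ directions. The random subspace methods of Pervez et al. (2025) and Lai et al. (2026) likewise sample from all Pauli strings. The criterion of Wiedmann et al. (2025) for parametrized circuits requires spanning $\mathfrak{su}(d)$, or a subalgebra adapted to the problem. The much smaller complete pools of Tang et al. (2021) guarantee that target states can be reached, but not that a descent reaches them.

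In this paper we ask how far the number $d^2$ can be lowered. A dimension count suggests a barrier at the dimension of the orbit of states, which is $2d-2$ for pure states. We show that this count is correct, up to one, for pools chosen independently of the Hamiltonian. For pools tailored to a Hamiltonian with simple spectrum, however, the required number is bounded in terms of the rank of the state alone.

The construction uses the eigenbasis of the Hamiltonian, so it is not an efficient eigensolver. We complement it with an exponential lower bound for pools of Pauli strings. Closest to that bound is the result of Chen et al. (2023) that random pure states are *approximate* local minima of local Hamiltonians under local unitary perturbations; see also Nemkov et al. (2024) for parametrized circuits. Our traps are exact, and they hold the algorithm for all time with high probability.

#### Structure and Main Results

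Sec. 2 fixes the setting. Sec. 3 gives criteria for convergence and for trapping that need no spanning assumption.

The main result is Thm. 4.4. For $A$ with simple spectrum and states of rank $r$,

*(i) a suitable pool of $\min\{(r+1)^2,d(d-1)\}$ directions converges almost surely to the global minimum from every non-critical state of the orbit, and*

*(ii) no smaller pool does so if the non-zero eigenvalues of the state are distinct.*

Prop. 4.6 treats the local rate of convergence. Sec. 5 gives the bounds for Hamiltonian-independent pools (Thm. 5.1) and for Pauli pools (Thm. 5.3).

## 2 Pools of Directions on Unitary Orbits

### 2.1 Basic Concepts

Let $A$ be a Hermitian $d\times d$ matrix and $\rho$ a density matrix, neither a multiple of the identity. We write $\|\cdot\|$ for the Hilbert–Schmidt norm, $\|\cdot\|_\infty$ for the operator norm and $|\cdot|$ for the Euclidean norm. The orbit $M=\{U\rho U^*:U\in\mathrm U(d)\}$ is a compact connected real-analytic manifold, which we equip with the Hilbert–Schmidt metric. Let $N=\dim M$. The cost function is
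$$J(X)=\operatorname{tr}(AX),\qquad X\in M .$$
The tangent vectors at $X$ are $\xi_H(X)=-\mathrm i[H,X]$ with $H$ Hermitian, and
$$dJ(\xi_H(X))=\operatorname{tr}(\mathrm i[H,A]X)=\operatorname{tr}(\mathrm iH[A,X]).\tag{1}$$
Hence $X$ is critical if and only if $[A,X]=0$.

We work in a basis with $A=\operatorname{diag}(a_1,\dots,a_d)$ and $a_1\le\dots\le a_d$, and write $X^\circ$ for the off-diagonal part of $X$. For any $D=\operatorname{diag}(p_1,\dots,p_d)$, a direct computation gives
$$-\operatorname{tr}([H,[H,A]]D)=2\sum_{m<l}(p_m-p_l)(a_l-a_m)|H_{ml}|^2 .\tag{2}$$
If $D\in M$, this is the Hessian $\operatorname{Hess}_D(\xi_H,\xi_H)$ of $J$, and
$$\mathsf T_DM=\{Y=Y^*:\ Y_{ml}=0\text{ whenever }p_m=p_l\}.\tag{3}$$

Suppose that $A$ has simple spectrum. Then the critical points are the finitely many diagonal elements of $M$. By (2) and (3) they are non-degenerate and have even index. The one with non-increasing entries is the global minimum $X_{\min}$. All others have a negative Hessian direction, and we call them *saddle points* (the maximum included).

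### 2.2 Pools, Artificial Critical Points and Traps

A *pool* of size $k$ is a tuple $H_1,\dots,H_k$ of traceless Hermitian matrices with $\|H_j\|=1$. Define $g(X)\in\mathbb R^k$ and $Q(X)\in\mathbb R^{k\times k}$ by
$$g_j(X)=\operatorname{tr}(\mathrm i[H_j,A]X),\qquad Q_{ij}(X)=dg_i(\xi_{H_j}(X))=-\operatorname{tr}([H_j,[H_i,A]]X).$$
On $M$ we have $|Q_{ij}|\le\ell:=4\|A\|_\infty$. By the Jacobi identity, $Q(X)$ is symmetric whenever $[A,X]=0$.

Let $\Xi_X:\mathbb R^k\to\mathsf T_XM$ send $x$ to $\sum_jx_j\xi_{H_j}(X)$. Then $g(X)=\Xi_X^\top\operatorname{grad}J(X)$, so at a critical point $D$
$$dg(D)=\Xi_D^\top\operatorname{Hess}_D,\qquad Q(D)=\Xi_D^\top\operatorname{Hess}_D\Xi_D .\tag{4}$$

For a step size $0<\eta<1/\ell$, the randomized gradient descent is
$$X_{t+1}=T_{j_t}(X_t),\qquad T_j(X)=e^{\mathrm i\eta g_j(X)H_j}\,X\,e^{-\mathrm i\eta g_j(X)H_j},$$
where the indices $j_t$ are independent and uniform on $\{1,\dots,k\}$. This is the discrete algorithm of Malvetti et al. (2024) with directions $\mathrm iH_jU$, written in terms of $X=U\rho U^*$.

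**Definition 2.1.** A pool is *convergent* if $X_t\to X_{\min}$ almost surely for every non-critical $X_0\in M$ and every $\eta\in(0,1/\ell)$. An *artificial critical point* is a zero of $g$ on $M$ which is not critical for $J$. Such a point $Z$ is a *trap* if, for every $\eta\in(0,1/\ell)$ and every neighborhood $\mathcal V$ of $Z$,
$$\Pr(X_t\in\mathcal V\text{ for all }t)\to1\quad\text{as }X_0\to Z .$$

The algorithm does not move at a zero of $g$, so a convergent pool has no artificial critical points. Below, constants may depend on $A$, $\rho$, the pool and $\eta$.

## 3 Convergence without a Spanning Assumption

### 3.1 Basic Properties

**Lemma 3.1.** *Let $X\in M$ and $X'=T_j(X)$.*

*(i) We have $\frac\eta2g_j(X)^2\le J(X)-J(X')\le\frac{3\eta}2g_j(X)^2$ and $\|X'-X\|\le2\eta|g_j(X)|$.*

*(ii) If $g(X)\neq0$, then $g(X')\neq0$.*

*(iii) If $g(Z)=0$ and $L_j:=\mathbb 1-\eta Q(Z)e_je_j^\top$, then $g(X')=L_jg(X)+O(\|X-Z\|\,|g(X)|)$.*

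*Proof.* Consider the arc $\theta\mapsto e^{-\mathrm i\theta H_j}Xe^{\mathrm i\theta H_j}$ for $\theta$ between $0$ and $-\eta g_j(X)$. Its speed is at most $2$, and the second derivative of $J$ along it is $Q_{jj}$. Taylor's formula and $\eta\ell<1$ give (i). If $\bar Q$ is the mean of $Q$ over the arc, then
$$g(X')=g(X)-\eta g_j(X)\bar Qe_j .$$
Thus $g_j(X')=(1-\eta\bar Q_{jj})g_j(X)$, which is non-zero unless $g_j(X)=0$. In that case $X'=X$. This proves (ii). Finally, $|g(X)|=O(\|X-Z\|)$, so the arc stays within $O(\|X-Z\|)$ of $Z$. This proves (iii). ∎

**Corollary 3.2.** *If $g$ has finitely many zeros on $M$, then $X_t$ converges almost surely to one of them.*

*Proof.* Summing (i) gives $\mathbb E\sum_t|g(X_t)|^2<\infty$. Almost surely, therefore, $X_t$ approaches the finite zero set while its steps tend to zero. ∎

Suppose that $Q=Q(Z)$ is symmetric. Let $Q^+$ be its pseudoinverse, let $\Pi$ be the orthogonal projection onto $\ker Q$, and put $q(y)=y^\top Q^+y$. Expanding $q(y-\eta y_jQe_j)$ and using $\eta Q_{jj}\le1$, we obtain
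$$q(L_jy)\le q(y)-\eta y_j^2+2\eta y_j(\Pi y)_j .\tag{5}$$

### 3.2 Leaving Saddle Points

For a small pool, the linearized iteration at a saddle point is the identity on a subspace of dimension at least $N-k$. We avoid this degeneracy by following $g(X_t)$ instead of $X_t$.

Lyapunov exponents were used for saddle avoidance in randomized coordinate descent by Chen, Li and Lu (2023). We need the following result of Furstenberg and Kifer (1983). Let $G_n$ be the product of $n$ i.i.d. matrices from a finite subset of $\mathrm{GL}(k,\mathbb R)$, with new factors on the left. Then for every $y\neq0$, the sequence $\frac1n\log|G_ny|$ converges almost surely to a non-random number $\lambda(y)$.

**Lemma 3.3.** *Let $D$ be a critical point at which $Q=Q(D)$ has a negative eigenvalue and no zero entry. If $g(X_0)\neq0$, then $\Pr(X_t\to D)=0$.*

*Proof.* Take $Z=D$ in Lem. 3.1(iii) and set $G_n=L_{j_{n-1}}\cdots L_{j_0}$. The factors are invertible, since $\det L_j=1-\eta Q_{jj}>0$. We first show that $\lambda(y)>0$ for all $y\neq0$.

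Let $y^-$ be an eigenvector of $Q$ with negative eigenvalue. The vectors $G_ny^-$ stay in $\operatorname{ran}Q$. By (5), the numbers $-q(G_ny^-)$ are therefore positive and non-decreasing. With probability $1/k$, independently of the past, the index drawn is the first one at which the current vector has an entry of maximal modulus. Then $-q$ is multiplied by at least $1+\eta/(k\|Q^+\|_\infty)$. The law of large numbers gives $\lambda(y^-)>0$.

The set $\mathcal L=\{0\}\cup\{y\neq0:\lambda(y)\le0\}$ is a linear subspace. Conditioning on $j_0$ shows $\lambda(L_jy)=\lambda(y)$, so $\mathcal L$ is invariant under each $L_j$. Hence, if $y\in\mathcal L$ and $y_j\neq0$, then $Qe_j\in\mathcal L$. All entries of $Qe_j$ are non-zero, so repeating the argument gives $\operatorname{ran}Q\subset\mathcal L$. This contradicts $\lambda(y^-)>0$. Thus $\mathcal L=\{0\}$.

By bounded convergence, every unit vector $y$ admits an $n$ with $\mathbb E\log|G_ny|>2$. By compactness of the sphere, we can choose $n=n(y)\le n_0$ measurably. Iterating Lem. 3.1(iii) yields a neighborhood $\mathcal U$ of $D$ such that, for every starting point $X\in\mathcal U$, every $n\le n_0$ and all indices,
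$$\tfrac12|G_ng(X)|\le|g(T_{j_{n-1}}\circ\dots\circ T_{j_0}(X))|\le2|G_ng(X)| .$$

By Lem. 3.1(ii), $g(X_t)$ never vanishes. Define stopping times by $\tau_0=0$ and $\tau_{m+1}=\tau_m+n\big(g(X_{\tau_m})/|g(X_{\tau_m})|\big)$, and put
$$\zeta_m=\mathbf 1_{\{X_{\tau_m}\in\mathcal U\}}\log\frac{|g(X_{\tau_{m+1}})|}{|g(X_{\tau_m})|}.$$
The $\zeta_m$ are uniformly bounded. Given the history up to $\tau_m$, the mean of $\zeta_m$ is at least $2-\log2>1$ whenever $X_{\tau_m}\in\mathcal U$. By the strong law for bounded martingale differences, $\sum_m\zeta_m=+\infty$ almost surely on the event $\{X_t\to D\}$. On this event the sum eventually telescopes, so $|g(X_{\tau_m})|\to\infty$. Since $g$ is bounded, the event has probability zero. ∎

Combining Cor. 3.2 and Lem. 3.3 gives our convergence criterion.

**Proposition 3.4.** *Let $A$ have simple spectrum. Suppose that a pool has no artificial critical points, and that at every saddle point $Q$ has a negative eigenvalue and no zero entry. Then the pool is convergent.*

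### 3.3 Falling into Traps

**Lemma 3.5.** *Let $g(Z)=0$ and let $Q(Z)$ be symmetric and positive semidefinite. For $X$ near $Z$,*
$$\frac1k\sum_jq\big(g(T_jX)\big)\le q(g(X))-\frac\eta{2k}|g(X)|^2+\frac{2\eta}k|\Pi g(X)|^2 .\tag{6}$$
*If moreover $|\Pi g|\le|g|/4$ near $Z$, then every artificial critical point sufficiently close to $Z$ is a trap.*

*Proof.* Average (5) over $j$ with $y=g(X)$. By Lem. 3.1(iii), replacing $L_jg(X)$ with $g(T_jX)$ causes an error $O(\|X-Z\|\,|g(X)|^2)$. Near $Z$ this is at most $\frac\eta{2k}|g(X)|^2$, which gives (6).

Under the additional hypothesis, $q(g)$ is comparable to $|g|^2$ on an open neighborhood $\mathcal U$ of $Z$. There the right side of (6) is at most $\vartheta\,q(g(X))$ for some $\vartheta<1$. Let $Z'\in\mathcal U$ be a zero of $g$, and let $\tau$ be the exit time from a ball in $\mathcal U$ about $Z'$. Then $\mathbb E[\mathbf 1_{\{\tau>t\}}|g(X_t)|^2]\le C\vartheta^t|g(X_0)|^2$. By Lem. 3.1(i) and the Cauchy–Schwarz inequality,
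$$\mathbb E\sum_{t<\tau}\|X_{t+1}-X_t\|\le C'|g(X_0)| .$$
Markov's inequality now shows that $\Pr(\tau<\infty)\to0$ as $X_0\to Z'$. ∎

## 4 The Minimal Number of Directions

Throughout this section $A$ has simple spectrum, $\rho$ has rank $r$, and
$$k_*=\min\{(r+1)^2,\,d(d-1)\}.$$
Thus $k_*=(r+1)^2$ exactly when $r\le d-2$.

### 4.1 A Small Pool

Excluding artificial critical points amounts to testing whether a state is diagonal by means of a few linear functionals. For arbitrary states, Carmeli et al. (2017) showed that such a test needs $d$ measurement bases. For states of low rank, positivity helps. The mechanism is the one behind Prony's method: a positive measure with a singular moment matrix has few atoms.

**Lemma 4.1.** *Let $r<d$, and let $V$ be a $d\times(r+1)$ matrix in which any $r+1$ rows are linearly independent. There is a constant $C$ such that every density matrix $X$ of rank at most $r$ satisfies*
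$$\|X^\circ\|^2\le C\,\|V^*X^\circ V\| .$$

*Proof.* For a unit vector $y\in\mathbb C^{r+1}$, at most $r$ entries of $Vy$ vanish. By compactness, there is $\kappa>0$ such that for every such $y$ at most $r$ entries of $Vy$ have modulus below $\kappa$.

Put $\gamma=\|V^*X^\circ V\|$. Since $XV$ has rank at most $r$, some unit vector $y$ satisfies $XVy=0$. Consequently
$$\sum_lX_{ll}\,|(Vy)_l|^2=-y^*V^*X^\circ Vy\le\gamma .$$
So there is a set $S$ of $r$ indices with $X_{ll}\le\gamma/\kappa^2$ for all $l\notin S$. Since $|X_{ml}|^2\le X_{mm}X_{ll}$, every entry of $X$ outside $S\times S$ is $O(\sqrt\gamma)$.

Let $Y$ be the $S\times S$ block of $X^\circ$, and let $V_S$ consist of the rows of $V$ indexed by $S$. Because $\gamma$ is bounded, $\|V_S^*YV_S\|\le\gamma+O(\sqrt\gamma)=O(\sqrt\gamma)$. Each of the finitely many matrices $V_S$ has a right inverse, so $\|Y\|=O(\sqrt\gamma)$ as well. ∎

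For $r\le d-2$ we use a weighted Vandermonde matrix with a parameter $R>1$:
$$V_{ln}=w_l\,a_l^{\,n}\quad(0\le n\le r),\qquad w_l=\begin{cases}R^{\,3^{r-l}},&l\le r,\\ 1,&l>r.\end{cases}$$
Any $r+1$ of its rows are independent. For a Hermitian $(r+1)\times(r+1)$ matrix $W$, let $H(W)$ be the Hermitian matrix with zero diagonal and
$$H(W)_{ml}=\frac{\mathrm i\,(VWV^*)_{ml}}{a_m-a_l}\qquad(m\neq l).$$
Up to sign, this is the adiabatic gauge potential of the perturbation $VWV^*$. Approximate gauge potentials have been used as feedback controls by Malla et al. (2024). We have $\mathrm i[H(W),A]=(VWV^*)^\circ$, and hence
$$\operatorname{tr}(\mathrm i[H(W),A]X)=\operatorname{tr}(W\,V^*X^\circ V).\tag{7}$$

Let $\mathcal H$ be the real vector space of all $H(W)$. For $r\geq d-1$, let $\mathcal H$ instead consist of all Hermitian matrices with zero diagonal. In both cases $\dim\mathcal H\le k_*$.

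For pure states and $d\geq3$ we have $w=(R,1,\dots,1)$, and $\mathcal H$ is spanned by the four matrices with off-diagonal entries
$$w_mw_l,\qquad\frac{\mathrm i\,w_mw_l}{a_m-a_l},\qquad\frac{\mathrm i\,w_mw_l(a_m+a_l)}{a_m-a_l},\qquad\frac{\mathrm i\,w_mw_l\,a_ma_l}{a_m-a_l}.$$

The weights serve to make the saddle points unstable.

**Lemma 4.2.** *For sufficiently large $R$, every saddle point $D$ admits some $H\in\mathcal H$ with $\operatorname{Hess}_D(\xi_H,\xi_H)<0$.*

*Proof.* For $r\geq d-1$ this follows from (2). Let $r\le d-2$ and $D=\operatorname{diag}(p)$. For $j\le r$, let $y\in\mathbb R^{r+1}$ be the coefficient vector of the polynomial $\pi(x)=\prod_{m<j}(x-a_m)$. For $H=H(yy^\top)$, formula (2) becomes
$$\sum_{j\le m<l}c_{ml}(p_m-p_l)\,w_m^2w_l^2,\qquad c_{ml}=\frac{2\pi(a_m)^2\pi(a_l)^2}{a_l-a_m}>0 .$$
The coefficients $c_{ml}$ do not depend on $R$. We now choose $j$.

Suppose first that $p_j=0$ for some $j\le r$. Since $p$ has $r$ positive entries, $p_l>0$ for some $l>j$. The terms with $m=j$ are non-positive and sum to at most $-cw_j^2$, where $c>0$ does not depend on $R$. All other terms are $O(w_{j+1}^4)=o(w_j^2)$ as $R\to\infty$.

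Otherwise $p$ is supported on $\{1,\dots,r\}$. Since $D\neq X_{\min}$, there is $j<r$ with $p_j<p_{j+1}$. The term with $(m,l)=(j,j+1)$ is a fixed negative multiple of $w_j^2w_{j+1}^2$. All other terms are $O(w_j^2w_{j+2}^2)=o(w_j^2w_{j+1}^2)$.

In both cases the sum is negative for large $R$. As there are finitely many saddle points, one $R$ works for all of them. ∎

### 4.2 A Matching Lower Bound

**Lemma 4.3.** *Suppose that the non-zero eigenvalues of $\rho$ are distinct. Then every pool without artificial critical points has size $k\geq k_*$.*

*Proof.* For a set $S$ of at least $r$ indices, let $M_S$ be the manifold of elements of $M$ supported on $S\times S$. Let $\mathcal Y_S$ be the space of Hermitian matrices with zero diagonal supported there, and put
$$E_S=\{Y\in\mathcal Y_S:\operatorname{tr}(\mathrm i[H_j,A]Y)=0\text{ for all }j\}.$$
Then $\dim E_S\geq|S|(|S|-1)-k$. Consider the map $F:M_S\to\mathcal Y_S$, $F(X)=X^\circ$. The matrices $[H_j,A]$ have zero diagonal, so the zeros of $g$ on $M_S$ form the set $F^{-1}(E_S)$. By hypothesis, this set is finite.

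*Step 1: if $|S|\in\{r,r+1\}$, then $E_S=\{0\}$.* A diagonal $D\in M_S$ has distinct entries on $S$. By (3), applied to $M_S$, the map $F$ is a diffeomorphism from a neighborhood of $D$ onto a neighborhood of $0$. If $E_S$ were non-zero, $F^{-1}(E_S)$ would be infinite.

For $r\geq d-1$ we take $S=\{1,\dots,d\}$ and obtain $k\geq d(d-1)$. Now let $r\le d-2$ and suppose that $k<(r+1)^2$. Fix $S$ with $|S|=r+2$. Then
$$\dim E_S\geq r+2\geq3 .$$

*Step 2: for distinct $m,l\in S$, the map $Y\mapsto Y_{ml}$ has real rank at most one on $E_S$.* Choose a diagonal $D\in M_S$ whose two zero entries on $S$ lie at $m$ and $l$. By (3), the derivative of $F$ at $D$ is the inclusion of $\{Y\in\mathcal Y_S:Y_{ml}=0\}$, a subspace of codimension two. If $Y\mapsto Y_{ml}$ mapped $E_S$ onto $\mathbb C$, then $F$ would be transversal to $E_S$ at $D$. Near $D$, the set $F^{-1}(E_S)$ would then be a manifold of dimension $\dim E_S-2\geq1$, although it is finite.

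*Step 3.* Fix $m\in S$. By Step 2, the $m$-th rows of the elements of $E_S$ form a real space of dimension at most $r+1$. Hence some non-zero $Y\in E_S$ has vanishing $m$-th row and column. Then $Y\in E_{S\setminus\{m\}}$, which contradicts Step 1. ∎

We can now prove the main result.

**Theorem 4.4.** *Let $A$ have simple spectrum and let $\rho$ have rank $r$.*

*(i) There is a convergent pool of size $\min\{(r+1)^2,d(d-1)\}$, depending only on $A$ and the spectrum of $\rho$.*

*(ii) If the non-zero eigenvalues of $\rho$ are distinct, every smaller pool has an artificial critical point.*

*In particular, for pure states and every $d\geq3$, the minimal size of a convergent pool is four.*

*Proof.* Part (ii) is Lem. 4.3. For (i), fix $R$ as in Lem. 4.2 and draw $H_1,\dots,H_{k_*}$ independently and uniformly from the unit sphere of $\mathcal H$. Almost surely they span $\mathcal H$. Then
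$$\|X^\circ\|^2\le C|g(X)|\qquad\text{for all }X\in M.\tag{8}$$
For $r\le d-2$ this follows from (7) and Lem. 4.1. For $r\geq d-1$ it holds because $X^\circ$ is a linear function of $g(X)$. So there are no artificial critical points.

At each saddle point $D$, the matrix $Q(D)$ has a negative eigenvalue by (4) and Lem. 4.2. Its entries are the values at $(H_i,H_j)$ of a non-zero symmetric bilinear form on $\mathcal H$, so almost surely none of them vanishes. By Prop. 3.4, almost every such pool is convergent. ∎

**Remark 4.5.** The lower bound applies to every method that stops when the gradient is orthogonal to a fixed pool, including the projected flow of Wiersema and Killoran (2023).

The upper bound needs a hypothesis on the spectrum of $A$. Let $\phi$ range over an eigenspace of dimension $\mu$, and let $\psi$ be an eigenvector for another eigenvalue. The expectation of $\mathrm i[H_j,A]$ in $\psi+\phi$ is real-linear in $\phi$. Hence for pure states every pool of size less than $2\mu$ has artificial critical points.

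### 4.3 Quantitative Results near the Minimum

Put $f=J-J(X_{\min})$. For a sufficiently small fixed $\delta>0$, define the worst-case local error
$$\varepsilon_t=\sup\{\mathbb Ef(X_t):f(X_0)\le\delta\}.$$

**Proposition 4.6.** *Let $A$ have simple spectrum. The pools constructed in Thm. 4.4 satisfy $\varepsilon_t\le C/t$ for all $t\geq1$. Every pool of size $k<N$ satisfies $\varepsilon_t\geq c/t$ for some $c>0$ and all $t\geq1$.*

*Proof.* The set $\{f\le\delta\}$ is invariant, and on it $f(X)$ is comparable to $\|X-X_{\min}\|^2$.

By (3), the map $X\mapsto X^\circ$ is an immersion at $X_{\min}$. Thus (8) gives $f\le C|g|$ on this set. By Lem. 3.1(i) and Jensen's inequality, $u_t=\mathbb Ef(X_t)$ satisfies $u_{t+1}\le u_t-cu_t^2$. This implies $u_t\le1/(ct)$.

Now let $k<N$ and take $Z=X_{\min}$ in Lem. 3.5. The Hessian is positive definite, so (4) gives $\operatorname{ran}dg(Z)=\operatorname{ran}\Xi_Z^\top=\operatorname{ran}Q(Z)$. Hence $\Pi g$ vanishes to second order at $Z$, that is, $|\Pi g|\le Cf$.

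Since $k<N$, there is a curve through $Z$ tangent to a non-zero vector in $\ker dg(Z)$. For every small $s>0$ it contains a point $X_0$ with $f(X_0)=s$ and $|g(X_0)|\le Cs$. Along the resulting trajectory, $|\Pi g|\le Cs$. Summing (6) and using $q\geq0$, we find
$$\sum_{n<t}\mathbb E|g(X_n)|^2\le C'ts^2 .$$
Lem. 3.1(i) gives $\mathbb Ef(X_t)\geq s-C''ts^2$. It remains to choose $s$ as a small multiple of $1/t$. ∎

## 5 Application: Restricted Pools in Ground-State Optimization

### 5.1 Pools Chosen before the Hamiltonian

We now fix the pool and let $A$ vary. "Almost every" refers to Lebesgue measure for $A$ and to the product of uniform measures for pools.

We use the theorem of Kochen and Specker (1967) in the following form. There is a finite family of orthonormal bases of $\mathbb C^3$ for which one cannot mark rays in such a way that each basis contains exactly one marked ray.

**Theorem 5.1.** *Fix $\rho$, with orbit of dimension $N$.*

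*(i) Almost every pool of size $N+1$ is convergent for almost every $A$.*

*(ii) Every pool of size less than $N$ has traps for almost every $A$.*

*(iii) If $\rho$ is pure and $d\geq3$, every pool of size $N$ has artificial critical points for a set of $A$ of positive measure.*

*Hence, for pure states and $d\geq3$, the minimal size of a pool that is convergent for almost every $A$ is $2d-1$.*

*Proof.* (i) Fix $A$ with simple spectrum. By (1), for non-critical $X$ the number $g_j(X)$ is a non-zero linear functional of the traceless matrix $H_j$. So the tuples $(X,H_1,\dots,H_{N+1})$ with $X$ non-critical and $g(X)=0$ form a manifold of codimension $N+1$. Its dimension is smaller than that of the space of pools, so its projection to that space is a null set.

Moreover, for almost every pool, $\Xi_D$ is onto and $Q(D)$ has no zero entry at each of the finitely many saddle points. By (4), Prop. 3.4 applies. All these conditions are semialgebraic in $A$ and the pool, so Fubini's theorem gives the claim.

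(ii) We only use that the maximal rank $\nu$ of $\Xi_X$ is less than $N$. By analyticity, this rank is attained on an open set $\Omega\subset M$ of full measure. Conjugating $A$ by a Haar-random unitary makes $X_{\min}$ uniformly distributed on $M$. So for almost every $A$, the spectrum is simple and $Z=X_{\min}$ lies in $\Omega$.

We have $g(X)\in\operatorname{ran}\Xi_X^\top$. This subspace varies continuously on $\Omega$ and equals $\operatorname{ran}Q(Z)$ at $Z$. Hence $|\Pi g|\le|g|/4$ near $Z$, and there $g$ has the same zeros as $(\mathbb 1-\Pi)g$. By (4), the latter map is a submersion into $\operatorname{ran}Q(Z)$ at $Z$. The zeros near $Z$ therefore form a manifold of dimension $N-\nu\geq1$. By Lem. 3.5, all of them except $Z$ are traps.

(iii) By the proof of (ii) we may assume $\nu=N$. Orient $M\cong\mathbb{CP}^{d-1}$. For a unit vector $\psi$, let $\Delta(\psi)$ be the determinant of $\Xi_{\psi\psi^*}$ in an oriented orthonormal frame. It is continuous, depends only on the ray of $\psi$, and is non-zero almost everywhere.

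Suppose that for almost every $A$ there is no artificial critical point. Then for almost every $A$, the zeros of $g:M\to\mathbb R^N$ are given by the eigenvectors $\psi_1,\dots,\psi_d$, and all $\Delta(\psi_l)$ are non-zero. The Hessians have even index, so by (4) the sign of $\det dg$ at $\psi_l$ is that of $\Delta(\psi_l)$. A map from a closed oriented $N$-manifold to $\mathbb R^N$ has degree zero, since it is not onto. Therefore
$$\sum_{l=1}^d\operatorname{sign}\Delta(\psi_l)=0\tag{9}$$
holds, with non-zero terms, for almost every orthonormal basis.

In particular, there are unit vectors $\psi_\pm$ with $\pm\Delta(\psi_\pm)>0$. Choose a three-dimensional subspace containing both. In it take a Kochen–Specker family of bases, and add one basis through $\psi_+$ and one through $\psi_-$. Complete all these triples by the same orthonormal basis of the orthogonal complement.

By invariance of the Haar measure, almost every unitary $U$ maps each of the finitely many completed bases to a basis satisfying (9). Choose such a $U$ so close to the identity that $\pm\Delta(U\psi_\pm)>0$. By (9), all rotated triples contain the same number of vectors with $\Delta>0$. This number is neither $0$ nor $3$. Marking the rays of the minority sign contradicts the Kochen–Specker theorem. ∎

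### 5.2 Pools of Pauli Strings

Let $d=2^n$ and let $\rho$ be pure. The Hamiltonian may now be degenerate, and the pool may depend on it. Products of Pauli strings are taken up to phases.

**Lemma 5.2.** *For every set $\mathcal T$ of at most $2^n$ Pauli strings, there is a unit vector $\phi$ with $\phi^*B\phi=\operatorname{tr}(B)/d$ for all $B$ in the complex span of $\mathcal T$.*

*Proof.* The non-identity Pauli strings split into $2^n+1$ maximal commuting classes (Bandyopadhyay et al. 2002). One class is disjoint from $\mathcal T$. Let $\phi$ be a joint eigenvector of this class. Each non-identity element of $\mathcal T$ anticommutes with a member of the class, so its expectation in $\phi$ vanishes. ∎

We obtain traps by applying $\mathbb 1-\beta A$ to such a vector. The idea comes from the thermal pure states of Sugiura and Shimizu (2012), who apply a polynomial in the Hamiltonian to a random vector. Lem. 5.2 makes the relevant expectation values exact.

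**Theorem 5.3.** *Let $\rho$ be a pure state of $n$ qubits. Suppose that $A$ is non-scalar and lies in the span of $s_A$ Pauli strings, and that the pool lies in the span of $s_P$ Pauli strings, with the identity counted in both sets.*

*(i) If $s_A(s_A+s_P)\le2^n$, there is an artificial critical point.*

*(ii) If $s_A^3s_P^2\le2^n$, there are traps with energy arbitrarily close to the mean eigenvalue $\operatorname{tr}(A)/d$.*

*Proof.* Call the two sets $\mathcal S_A$ and $\mathcal S_P$, and put $v=\operatorname{tr}(A^2)/d-(\operatorname{tr}(A)/d)^2>0$.

(i) Apply Lem. 5.2 to $\mathcal T=\mathcal S_A^2\cup\mathcal S_A\mathcal S_P$. Commutators are traceless, so $g(\phi\phi^*)=0$. The variance of $A$ in $\phi$ is $v$, so $\phi$ is not an eigenvector.

(ii) Apply Lem. 5.2 to $\mathcal T=\mathcal S_A^3\mathcal S_P^2$. For $0<\beta<1/\|A\|_\infty$ put
$$K=\mathbb 1-\beta A,\qquad Z=\frac{K\phi\phi^*K}{|K\phi|^2}\in M,\qquad\sigma=\frac{K^2}{\operatorname{tr}K^2}.$$
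Let $B$ be any of $\mathbb 1$, $A$, $[H_i,A]$ and $[H_j,[H_i,A]]$. Then $KBK$ lies in the span of $\mathcal T$, so $\operatorname{tr}(BZ)=\operatorname{tr}(B\sigma)$. Since $\sigma$ commutes with $A$, we obtain $g(Z)=0$, and $Q(Z)=Q(\sigma)$ is symmetric.

The eigenvalues of $\sigma$ are a strictly decreasing function of those of $A$. By (2), $Q(Z)$ is therefore positive semidefinite, and $x^\top Q(Z)x=0$ forces $\sum_jx_jH_j$ to commute with $A$. For such $x$, the function $x^\top g$ vanishes identically. Thus $\Pi g\equiv0$, and Lem. 3.5 applies.

Finally, $J(Z)=\operatorname{tr}(A\sigma)=\operatorname{tr}(A)/d-2v\beta+O(\beta^2)$. For all sufficiently small $\beta>0$ this is not an eigenvalue of $A$. Then $Z$ is not critical, so it is a trap. ∎

**Remark 5.4.** For Hamiltonians with polynomially many Pauli terms, part (i) is sharp up to a polynomial factor in $n$. By the restricted isometry theorem of Liu (2011), there is a set of $O(2^nn^6)$ Pauli strings to which no non-zero matrix of rank at most two is orthogonal. For pure $X$, the traceless matrix $[A,X]$ has rank at most two. By (1), the non-identity strings of this set give a pool without artificial critical points for every $A$.

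## 6 Conclusion, Discussion, and Outlook

For pure states and $d\geq3$, the $d^2$ directions required by Malvetti et al. (2024) can be reduced as follows.

| Requirement on the pool | Minimal size |
|---|---|
| Convergent for one given $A$ with simple spectrum | $4$ |
| Convergent for almost every $A$ | $2d-1$ |
| Pauli strings, with no artificial critical points for a given non-scalar $A$ with $\operatorname{poly}(n)$ Pauli terms | $2^n$, up to $\operatorname{poly}(n)$ factors |

Artificial minima are therefore not a necessary consequence of projecting onto a fixed subspace of low dimension. Avoiding them with a small pool has a price, however: the pool must be adapted to the Hamiltonian, and the worst-case local error cannot decay faster than $1/t$.

Three questions remain open. First, Thm. 4.4(ii) concerns convergence from *every* non-critical state, and we have not determined whether fewer directions suffice for almost every state. Second, for states with repeated non-zero eigenvalues, such as normalized projectors, we prove only the upper bound. Third, Thm. 5.3 yields artificial critical points up to about $2^n$ Pauli strings, but traps only up to about $2^{n/2}$.
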